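# Causal Lists and Transfinite Ranks: A Complete Separation Criterion for Each Finite Power of ω

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*An ordinal conditional function grades the implausibility of states by ordinal numbers. When all ranks are finite, a causal list entails exactly the independencies given by d-separation. This paper determines what a causal list on finite-valued variables entails when transfinite ranks are admitted and independence is read in Spohn's one-directional sense. For ranks below $\omega^k$, with $k$ a positive integer, a statement is entailed if and only if it is a d-separation and a graphical quantity, its depth, is at least $2k-2$. The resulting logics are all different: the $k$th and the next first disagree on $4k-2$ variables. For unrestricted ranks, the entailed statements are those derivable from the two-sided semigraphoid axioms without symmetry, and also those certified by a cut in the ordering of the variables. Finally, ranks in a singly connected diagram are computable in polynomial time for each fixed $k$. When $k$ is unbounded, deciding belief is NP-hard even if no component of the diagram has more than three nodes.*

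KEYWORDS: ***ordinal conditional functions, belief revision, influence diagrams, d-separation, asymmetric graphoids***

## INTRODUCTION

Hunter [1] shows that Spohn's theory of plain belief [2] has the same logic of influence diagrams that Geiger and Pearl [3] and Verma and Pearl [4] found for probability. Semantic entailment from a causal list, derivability by the semigraphoid axioms, and d-separation all coincide. His theorem concerns natural conditional functions (NCFs), whose ranks are finite. Spohn's ranks were arbitrary ordinals, and Hunter sets the transfinite ones aside in a footnote, as a source of "technical trivialities."

This paper asks what a causal list entails when that restriction is lifted. Ordinal addition is not commutative, so one expects some independencies to hold in one direction only. In fact a d-separation can fail in both directions, and whether it can fail depends on how large the ranks may be. Dependence can pass between disconnected parts of a diagram whose variables are interleaved in the ordering, and each further power of $\omega$ lets it pass through exactly two more such parts. Theorem 2 turns this into a sound and complete criterion for ranks below $\omega^k$; Hunter's criterion is the case $k=1$. Theorem 3 gives the semantic, axiomatic, and graphical equivalence for unrestricted ranks, and Theorem 4 gives the computational consequences.

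Throughout, $A_1,\dots,A_n$ are variables in a fixed order, each with finitely many values and at least two. I often identify $A_i$ with its *position* $i$. The letters $W,X,Y,Z$ denote pairwise disjoint sets of variables, and the corresponding lowercase letters denote their values. Sums of ordinals are always taken in order of increasing position. An ordinal times a natural number is written with the natural number on the right, as in $\omega^k c$.

## ORDINAL CONDITIONAL FUNCTIONS

We need two standard facts of ordinal arithmetic.

**(O1)** Addition is associative, strictly increasing in its right argument, and weakly increasing in its left. Hence it distributes over minima on both sides, and no summand exceeds the sum. If $\alpha\le\beta$, there is a unique $\xi$ with $\alpha+\xi=\beta$, written $-\alpha+\beta$.

**(O2)** The ordinals below $\omega^k$ are closed under addition, and $\alpha+\beta=\beta$ whenever $\alpha<\omega^k\le\beta$. Each $\alpha<\omega^{k+1}$ is uniquely $\omega^k c(\alpha)+\rho$, with $c(\alpha)$ finite and *remainder* $\rho<\omega^k$. We have $c(\alpha+\beta)=c(\alpha)+c(\beta)$, and $c(\alpha)<c(\beta)$ implies $\alpha<\beta$.

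An *ordinal conditional function* (OCF) $\kappa$ assigns an ordinal to each joint value of the variables, and assigns 0 to at least one. The rank of a partial assignment is the least rank of its completions. A proposition is believed when its negation has positive rank. We call $\kappa$ a *$k$-OCF* if all its ranks are below $\omega^k$, so a 1-OCF is an NCF.

Following Spohn [2], conditional ranks are defined by

$$\kappa(x\mid y)=-\kappa(y)+\kappa(x,y).$$

We say that $\kappa$ satisfies $I(X,Z,Y)$ if

$$\kappa(x\mid y,z)=\kappa(x\mid z)\quad\text{for all }x,y,z.$$

This is Hunter's definition, now applied to ordinals. It says that, given $Z$, learning $Y$ does not affect the ranks of the values of $X$.

A *causal list* $L$ consists of one statement

$$I(A_i,\ \Pi_i,\ \{A_1,\dots,A_{i-1}\}-\Pi_i)$$

for each $i$, where $\Pi_i\subseteq\{A_1,\dots,A_{i-1}\}$. Its *influence diagram* $D$ has an arrow to $A_i$ from each member of $\Pi_i$. We write $L\models I$ if every OCF satisfying $L$ satisfies $I$, and $L\models_k I$ if every $k$-OCF satisfying $L$ does so.

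## AN EXAMPLE OF BELIEF REVISION

Take four binary variables in the order FAULT, RAIN, STRIKE, ALARM, with a single arrow, from FAULT to ALARM. Rain and a strike are each disbelieved to degree 1. A fault in the alarm is regarded as out of the question, and has rank $\omega$. Ringing has rank 0 given a fault and rank $\omega+1$ given none. All other local ranks are 0.

The joint rank is the ordered sum of the local ranks (Lemma 2 below). Let $y,x\in\{0,1\}$ be the values of RAIN and STRIKE. Then

$$\kappa(x,y,\text{rings})=\min\{\omega+y+x,\ \ y+x+\omega+1\}=\omega+\min\{x+y,1\}.$$

Someone who hears the alarm still believes that there is no strike. On learning also that it is raining, she loses this belief. The same happens with rain and the strike exchanged.

So two isolated nodes have become dependent in both directions, through evidence about a third component of the diagram. If $\omega$ is replaced by a natural number $N$, the displayed rank is $N+x+y$ and the effect disappears. Its source is that the component {FAULT, ALARM} begins before RAIN and ends after STRIKE, and so can place its infinite rank on either side of them.

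## SEMIGRAPHOIDS WITHOUT SYMMETRY

Let AG consist of the trivial statements $I(X,Z,\emptyset)$ and $I(\emptyset,Z,Y)$ together with the following two-sided forms of decomposition, weak union, and contraction (compare [5, 6]):

**(1a)** $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$

**(1a′)** $I(X\cup W,Z,Y)\Rightarrow I(X,Z,Y)$

**(1b)** $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$

**(1b′)** $I(X\cup W,Z,Y)\Rightarrow I(X,Z\cup W,Y)$

**(1c)** $I(X,Z\cup W,Y)\wedge I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$

**(1c′)** $I(X,Z\cup W,Y)\wedge I(W,Z,Y)\Rightarrow I(X\cup W,Z,Y)$

Spohn [2] already observes that symmetry fails for OCFs and proves laws of this kind. The next lemma and theorem are included to keep the paper self-contained.

LEMMA 1 *An OCF $\kappa$ satisfies $I(X,Z,Y)$ iff for each $z$ there are ordinal-valued functions $p,q$ with $\kappa(x,y,z)=p(y)+q(x)$.*

Proof If the statement holds, take $p(y)=\kappa(y,z)$ and $q(x)=\kappa(x\mid z)$. Conversely, let $\mu=\min q$. Replacing $p$ by $p+\mu$ and $q$ by $-\mu+q$, we may assume $\min q=0$. By (O1), $\kappa(y,z)=p(y)$ and $\kappa(x,z)=\kappa(z)+q(x)$. Thus both conditional ranks equal $q(x)$. ■

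THEOREM 1 *Every OCF satisfies* AG.

Proof The trivial statements are clear. In the representation of Lemma 1, minimizing over $w$ gives (1a) and (1a′), and fixing $w$ gives (1b) and (1b′). Rule (1c) is immediate from the definition. For (1c′),

$$\kappa(x,w\mid y,z)=\kappa(w\mid y,z)+\kappa(x\mid w,y,z)=\kappa(w\mid z)+\kappa(x\mid w,z)=\kappa(x,w\mid z).\qquad■$$

## DEPTH AND ENTAILMENT

Fix $L$ and sets $X,Y,Z$, with $X$ and $Y$ nonempty. Let $U$ consist of $X\cup Y\cup Z$ and their ancestors in $D$. Let $D'$ be the diagram on $U$ obtained by deleting all arrows that leave $Z$. Call the connected components of $D'$ *blocks*. It is a known form of d-separation that $Z$ d-separates $X$ from $Y$ iff no block meets both $X$ and $Y$ (Darwiche [7, Theorem 4.1]).

Define the following positions:

- $r$ is the smallest position in any block that meets $X$;
- $s_0$ is the largest position in any block that meets $Y$;
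- $s_{j+1}$ is the largest position in any block that has a position $\le s_j$.

Then $s_0\le s_1\le\cdots$. The *depth* $\delta(X,Z,Y)$ is the least $j$ with $s_j\ge r$, or $\infty$ if there is none.

If each block is pictured as the interval from its first position to its last, the depth is the number of overlapping intervals needed to bridge the gap from the blocks of $Y$ to those of $X$. In the example, $s_0=2$, $r=3$, and $s_1=4$, so the depth is 1. Note that positive depth implies d-separation.

THEOREM 2 *For every causal list $L$ and integer $k\ge1$, the following statements are equivalent:*

(i) $L\models_k I(X,Z,Y)$

(ii) *$Z$ d-separates $X$ from $Y$ in $D$, and $\delta(X,Z,Y)\ge 2k-2$.*

The proof uses three lemmas. A *table* for $A_i$ is an ordinal-valued function $f_i(a_i\mid\pi_i)$ of the values of $A_i$ and $\Pi_i$, such that $\min_{a_i}f_i(a_i\mid\pi_i)=0$ for every $\pi_i$.

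LEMMA 2 *The OCFs satisfying $L$ are exactly the sums $f_1+\cdots+f_n$ of tables. Such a sum is a $k$-OCF iff all table entries are below $\omega^k$. Its marginal on a set that contains the parents of each of its members is the sum of the tables of that set.*

Proof If $\kappa$ satisfies $L$, the chain rule expresses it as the sum of the tables $\kappa(a_i\mid\pi_i)$.

Conversely, take a sum of tables and a set closed under parents. Minimize over the variables outside the set, from last to first. At its turn, each of these variables occurs only in its own table. By (O1) the minimum can be taken inside that term, where it gives 0. This proves the assertion about marginals, and shows that the sum has minimum 0.

In particular, $\kappa(a_1,\dots,a_i)=\kappa(a_1,\dots,a_{i-1})+f_i(a_i\mid\pi_i)$, so Lemma 1 gives the $i$th statement of $L$. The assertion about $k$-OCFs follows from (O1) and (O2). ■

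The next lemma contains the soundness argument. A *system* is a finite set of positions partitioned into blocks, two of which, $P$ and $Q$, are distinguished. Each block has a finite nonempty set of *states*. Each position has a *term*, which is an ordinal-valued function of the state of its block.

For states $\sigma$ of $P$ and $\tau$ of $Q$, let $M(\sigma,\tau)$ be the minimum of the ordered sum of all the terms, taken over the states of the other blocks. Let $r$ be the first position of $Q$, let $s_0$ be the last position of $P$, and define $s_1,s_2,\dots$ as before.

LEMMA 3 *Suppose all terms of a system are below $\omega^k$, and either $k=1$ or $s_{2k-3}<r$. Then there are functions $p,q$ with $M(\sigma,\tau)=p(\sigma)+q(\tau)$.*

Proof For $k=1$ addition is commutative, and the terms of $Q$ can be moved to the end.

Assume the lemma for $k$. Consider a system with terms below $\omega^{k+1}$ and $s_{2k-1}<r$, so that in particular $s_1<r$. Call a block *late* if all its positions exceed $s_0$. Then $Q$ is late, and every position after $s_1$ belongs to a late block.

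Let the *weight* of a state be the sum, over the terms of its block, of the coefficients $c$ of (O2). Write $|\sigma|$ and $|\tau|$ for the weights of $\sigma$ and $\tau$. By (O2), the minimum defining $M$ is attained only when each block other than $P$ and $Q$ is in a state of least weight. Discard the other states of these blocks, and let $\nu$ be the sum of their least weights. Every sum still under consideration has coefficient $|\sigma|+\nu+|\tau|$ at $\omega^k$.

Call $\tau$ *heavy* if $|\tau|>0$ or some late block other than $Q$ has positive least weight. Otherwise call it *light*.

If $\tau$ is heavy, every sum contains a term $\ge\omega^k$ at some position after $s_0$. That term absorbs the remainder of everything before it, and no term after $s_0$ involves $\sigma$. Hence there is $\rho(\tau)<\omega^k$, independent of $\sigma$, with

$$M(\sigma,\tau)=\omega^k(|\sigma|+\nu+|\tau|)+\rho(\tau)\qquad(\tau\text{ heavy}).\tag{2}$$

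If every $\tau$ is heavy, take $p(\sigma)=\omega^k|\sigma|$ and $q(\tau)=\omega^k(\nu+|\tau|)+\rho(\tau)$, and we are done.

Suppose then that some $\tau$ is light. All remaining states of late blocks other than $Q$ have weight 0, and $\tau$ is heavy exactly when $|\tau|>0$. Restrict $Q$ for the moment to its light states. All terms after $s_1$ are now below $\omega^k$.

Merge all blocks that have a position $\le s_1$ into one block $P'$. A state $\sigma'$ of $P'$ is a tuple of states of the merged blocks, which include $P$ but not $Q$. The sum of the terms at positions $\le s_1$ is a function $G(\sigma')$.

Form a new system by deleting the positions before $s_1$, replacing the term at $s_1$ by 0, and distinguishing $P'$ and $Q$. Its terms are below $\omega^k$. Its sequence of positions is $s'_j=s_{j+2}$, so if $k\ge2$ then $s'_{2k-3}=s_{2k-1}<r$. By induction its minimum has the form $p'(\sigma')+q(\tau)$, and both summands are below $\omega^k$ because their sum is. By (O1),

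$$M(\sigma,\tau)=p(\sigma)+q(\tau)\qquad(\tau\text{ light}),$$

where $p(\sigma)$ is the minimum of $G(\sigma')+p'(\sigma')$ over the states $\sigma'$ extending $\sigma$.

Comparing coefficients gives $c(p(\sigma))=|\sigma|+\nu$. For heavy $\tau$, put $q(\tau)=\omega^k|\tau|+\rho(\tau)$. Since $|\tau|>0$, this absorbs the remainder of $p(\sigma)$, and $p(\sigma)+q(\tau)$ equals (2). ■

For completeness we must carry one bit across a block. As in Geiger and Pearl [3], this is done along a singly connected subdiagram. A *collider* on a path is an interior node at which both arrows of the path point inward.

LEMMA 4 *Let $C$ be a block of $D'$, and let $S,T$ be nonempty subsets of $C$ with $C\cap(X\cup Y)\subseteq S\cup T$. There is a path in $D'$ from $S$ to $T$ such that each collider on it has a* tail*, that is, a directed path in $D'$, possibly of length zero, from the collider to a member of $Z$. The tails can be chosen pairwise disjoint, each meeting the path only at its collider.*

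Proof Each node of $C$ outside $X\cup Y\cup Z$ has an outgoing arrow in $D'$. Choose one for each such node. The chosen arrows partition $C$ into trees, each directed toward a root in $X\cup Y\cup Z$.

Take a shortest sequence of these trees such that the first meets $S$, the last meets $T$, and consecutive trees are joined by an arrow of $D'$. Start at a member of $S$ in the first tree, choosing its root if the root is in $S$. End at a member of $T$ in the last tree, choosing its root if the root is in $T$. Within each tree, follow the unique tree path from the point of entry to the point of exit.

In each such segment, every node except the one nearest the root has an outgoing arrow on the path. So only that nearest node can be a collider. If the root is not in $Z$, it is in $S$ or $T$. By minimality the tree is then the first or the last, respectively, and its root is an end of the path, so the tree contains no collider. Thus a collider always lies in a tree rooted in $Z$, and its tree path to the root is the required tail. ■

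We can now prove Theorem 2.

Proof (ii) $\Rightarrow$ (i). Let $\kappa$ be a $k$-OCF satisfying $L$, and fix $z$. By Lemma 2 its marginal on $U$ is the sum of the tables of $U$. Let a state of a block be an assignment to its variables that agrees with $z$. Every parent of a node in $U$ lies in $Z$ or in that node's block, so each table is a function of the state of its own block.

Merge the blocks meeting $Y$ into $P$, and those meeting $X$ into $Q$. By d-separation these are disjoint. Merging changes neither $r$ nor any $s_j$ that is less than $r$, so Lemma 3 applies. Minimize $p(\sigma)+q(\tau)$ over the $\sigma$ that agree with $y$ and the $\tau$ that agree with $x$. By (O1), this expresses $\kappa(x,y,z)$ in the form required by Lemma 1.

(i) $\Rightarrow$ (ii). Assume (ii) fails. By (1a) and (1a′), it is enough to construct a $k$-OCF that satisfies $L$ and violates $I(A,Z,B)$ for some $A\in X$ and $B\in Y$.

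Map the values of each variable onto $\{0,1\}$. Our tables will depend only on these bits, so we may treat all variables as binary. Let $z$ give every member of $Z$ the bit 0. Tables not otherwise specified are identically 0.

To *wire* a path from Lemma 4 with penalty $\Omega>0$, impose the following rules:

- A node of the path with exactly one incoming arrow on the path copies the node that arrow comes from.
- A collider equals the sum modulo 2 of its two neighbors on the path.
- Each later node of a tail copies its predecessor on the tail.

A node subject to a rule gets the table that is 0 when the rule is obeyed and $\Omega$ otherwise. An end of the path that lies in $Z$ is exempt from its rule.

An interior node that is not a collider has an outgoing arrow in $D'$, so it is not in $Z$. It follows that, given $z$, the rules are obeyed exactly when all tails are 0 and all the remaining nonexempt nodes of the path carry one common bit. Either value of this bit is possible.

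*Case 1: some block $C$ meets both $X$ and $Y$.* Apply Lemma 4 with $S=C\cap X$ and $T=C\cap Y$, and wire the path with $\Omega=1$. For its ends $A$ and $B$, we have $\kappa(a,b,z)=0$ iff $a=b$. This NCF violates $I(A,Z,B)$.

*Case 2: d-separation holds, and $m=\delta(X,Z,Y)\le 2k-3$.* Here $s_0<s_1<\cdots<s_m$, because the sequence is constant after any repetition. For $0\le j\le m$, let $C_j$ be the block whose last position is $s_j$. Let $C_{m+1}$ be the block containing $r$. For $1\le j\le m+1$, let $r_j$ be the first position of $C_j$, so $r_{m+1}=r$.

For $1\le j\le m$, the definition of $s_j$ gives $r_j<s_{j-1}$. For $2\le j\le m$ we also have $r_j>s_{j-2}$, since otherwise $s_{j-1}\ge s_j$. The blocks $C_1,\dots,C_m$ miss $Y$, since they end after $s_0$, and miss $X$, since they begin before $r$. By d-separation, $C_0$ misses $X$ and $C_{m+1}$ misses $Y$. So all $m+2$ blocks are distinct, and

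$$r_1<s_0<r_2<s_1<\cdots<r_{m+1}<s_m.\tag{3}$$

The last node of a block has no child in $D'$, so it belongs to $X\cup Y\cup Z$. Hence $s_1,\dots,s_m$ are in $Z$, and $s_0$ is in $Y\cup Z$.

Put $d=\lfloor m/2\rfloor+1$, so that $d\le k-1$, and let $\Omega=\omega^d2$. Using Lemma 4, wire the following paths:

- in $C_0$, a path from some $B\in Y$ to $s_0$ (the one-node path if $s_0\in Y$);
- in $C_j$, for $1\le j\le m$, a path from $r_j$ to $s_j$;
- in $C_{m+1}$, a path from $r$ to some $A\in X$.

Let $h_j$ be the common bit in $C_j$. Thus $h_0$ is the bit of $B$, and $h_{m+1}$ is the bit of $A$.

The node $r_j$ has no incoming arrow in $D'$, so it has no rule. Give it a table $\alpha_j(h_j)$. If $s_j\in Z$, its neighbor on the path is a parent of it and carries $h_j$. Give $s_j$ the table with $f(0\mid h_j)=\beta_j(h_j)$ and $f(1\mid h_j)=0$. If $s_0\in Y$, give it the table $\beta_0(h_0)$. The functions $\alpha_j$ and $\beta_j$ chosen below all have minimum 0 and values below $\omega^k$, so Lemma 2 yields a $k$-OCF satisfying $L$.

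By (3), an assignment that agrees with $z$ and obeys the rules has rank

$$\alpha_1(h_1)+\beta_0(h_0)+\alpha_2(h_2)+\beta_1(h_1)+\cdots+\alpha_{m+1}(h_{m+1})+\beta_m(h_m).\tag{4}$$

Divide (4) into $d$ consecutive groups of four terms, except that the first group has only two terms if $m$ is even. Rename the bits as follows:

- if $m$ is odd, $u_i=h_{2i}$ and $v_i=h_{2i-1}$;
- if $m$ is even, $u_0=h_0$, $u_i=h_{2i-1}$ for $i\ge1$, and $v_i=h_{2i-2}$ for $i\ge2$.

In both cases $u_0$ is the bit of $B$ and $u_d$ is the bit of $A$. When the $i$th group has four terms, they are functions of $v_i,u_{i-1},u_i,v_i$, in that order. With $\ell=d-i$, choose them to be

$$\omega^{\ell+1}(1-v_i)\ +\ \omega^{\ell}u_{i-1}\ +\ \omega^{\ell}(1-u_i)\ +\ (\omega^{\ell+1}+\omega^{\ell})v_i .$$

For $v_i=0$ this equals $\omega^{\ell+1}+\omega^\ell(u_{i-1}+1-u_i)$. For $v_i=1$ it equals $\omega^{\ell+1}+\omega^\ell$. The bit $v_i$ occurs nowhere else, so minimizing over it replaces the group by

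$$\omega^{\ell+1}+\omega^{\ell}e_i,\qquad\text{where }e_i=\begin{cases}0&\text{if }u_{i-1}=0\text{ and }u_i=1,\\1&\text{otherwise.}\end{cases}$$

When the first group has two terms, choose them to be $\omega^{d-1}(1-u_1)+\omega^du_0$. This equals $\omega^{d-1}e_1$ if $u_0=0$. If $u_0=1$ it is the constant $\omega^d$, and $e_1$ is constant too.

The resulting totals are all below $\Omega$, so assignments that break a rule never attain a minimum. For fixed $u_0$, the totals are ordered as the vectors $(e_1,\dots,e_d)$ are ordered lexicographically. Two totals that differ only in $e_d$ differ by 1.

Now minimize $e_1,e_2,\dots$ in turn. If $u_{i-1}$ is given as 1 or has been forced to 1, then $e_i=1$ regardless of $u_i$, and $u_i$ is left free. If $u_{i-1}$ is given as 0 or has been left free, then $e_i=0$ is attainable, and attaining it forces $u_i=1$. So free and forced bits alternate, and $u_0$ decides which kind comes first.

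The optimal values of $e_1,\dots,e_{d-1}$ do not depend on $u_d$. For one value of $u_0$, the best remaining value of $e_d$ is $1-u_d$. For the other it is 1, whatever $u_d$ may be. Therefore $\kappa(A=0\mid b,z)$ is 1 for one value $b$ of $B$ and 0 for the other, and $I(A,Z,B)$ fails. ■

COROLLARY *The relations $\models_k$ and $\models_{k+1}$ agree on all causal lists with $n$ variables iff $n<4k-2$.*

Proof By Theorem 2, they disagree exactly on the d-separations of depth $2k-2$ or $2k-1$. By (3), whose derivation did not use the bound on $m$, a d-separation of finite depth $m$ requires at least $2m+2$ variables.

Conversely, let $m=2k-2$ and $n\ge2m+2$. Take the arrows $A_{2j-1}\to A_{2j+2}$ for $1\le j\le m$, and put

$$Y=\{A_2\},\qquad X=\{A_{2m+1}\},\qquad Z=\{A_{2j+2}:1\le j\le m\}.$$

This is a d-separation. We have $s_j=2j+2$ for $j\le m$ and $r=2m+1$, so its depth is $m$. ■

## UNRESTRICTED RANKS

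Call a position $t$ a *cut* for $(X,Z,Y)$ if the following conditions hold:

- every member of $Y$ has position $\le t$;
- every member of $X$ has position $>t$;
- every arrow $A_i\to A_j$ with $i\le t<j$ and $A_j\in U$ has $A_i\in Z$.

THEOREM 3 *For every causal list $L$, the following statements are equivalent:*

(i) $L\models I(X,Z,Y)$

(ii) $L\cup\mathrm{AG}\vdash I(X,Z,Y)$

(iii) *There is a cut for $(X,Z,Y)$.*

*If they fail, there is a counterexample to* (i) *with ranks below $\omega^{\lfloor(n+6)/4\rfloor}$.*

Proof (iii) $\Rightarrow$ (ii). Let $t$ be a cut. Split the members of $U$ with position $\le t$ into the set $Z_1$ of those in $Z$ and the set $V$ of the others. Let $B_1,\dots,B_l$ be the members of $U$ after $t$, in order, and put $N_j=Z_1\cup\{B_1,\dots,B_{j-1}\}$.

By the cut condition, the parents of $B_j$ lie in $N_j$. Rules (1a) and (1b), applied to the entry of $L$ for $B_j$, give $I(B_j,N_j,V)$. Repeated use of (1c′) then gives

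$$I(\{B_1,\dots,B_l\},Z_1,V).$$

Move $Z-Z_1$ into the middle argument by (1b′). Since $Y\subseteq V$ and $X\subseteq\{B_1,\dots,B_l\}-Z$, rules (1a) and (1a′) yield $I(X,Z,Y)$.

(ii) $\Rightarrow$ (i). This is Theorem 1.

(i) $\Rightarrow$ (iii). By Theorem 2, applied for every $k$, the depth is infinite. So the sequence $s_j$ becomes constant at some $t<r$. No block has both a position $\le t$ and a position $>t$, and hence $t$ is a cut.

For the last assertion, suppose there is no cut. By the preceding argument the depth $m$ is finite. If d-separation fails, Theorem 2 supplies an NCF as counterexample. Otherwise $n\ge2m+2$, and Theorem 2 supplies a counterexample with $k=\lfloor m/2\rfloor+2\le\lfloor(n+6)/4\rfloor$. ■

The equivalence of (ii) and (iii) makes no reference to ranks. It describes what remains of Verma and Pearl's theorem when symmetry is dropped and the other axioms are kept on both sides. In particular, the cut criterion is sound for every notion of irrelevance that satisfies AG.

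## LOCAL COMPUTATION

For NCFs, ranks in a singly connected diagram can be found by local propagation [1, 8]. Disconnected components can even be treated separately. The example shows that this cannot be done with transfinite ranks. In the next theorem, table entries are given in Cantor normal form.

THEOREM 4

(a) *For each fixed $k$, the rank of a partial assignment under a $k$-OCF, given by tables on a singly connected diagram, is computable in polynomial time.*

(b) *If $k$ is part of the input, it is NP-hard to decide whether $\kappa(A=1\mid z)>0$. This holds even when all variables are binary, $A$ is an isolated node, and every component of the diagram is a tree with at most three nodes.*

Proof (a) Write $c_j(\alpha)$ for the coefficient of $\omega^j$ in $\alpha$. Consider a full assignment, with terms $g_1,\dots,g_n$. For $1\le j\le k$, let $t_j$ be the last position whose term is at least $\omega^j$, or 0 if there is none. Thus $t_k=0$. By (O2), the coefficient of $\omega^j$ in the total is

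$$\sum_{i\ge t_{j+1}}c_j(g_i)\qquad(0\le j<k).$$

Prescribing $t_1,\dots,t_{k-1}$ imposes conditions on single terms only. Choose an integer $b$ larger than every possible sum of coefficients. Give an entry of the $i$th table the cost $\infty$ if it violates these conditions or the partial assignment, and otherwise the cost

$$\sum_{j\,:\ t_{j+1}\le i}c_j(g_i)\,b^j .$$

This is an ordinary problem of minimizing a sum of integers on the same diagram, which local propagation solves in polynomial time [8]. The digits of its optimum in base $b$ are the coefficients of the best rank with the prescribed $t_j$. Take the best of the at most $(n+1)^{k-1}$ answers.

(b) We reduce from VERTEX COVER [9]. Take a graph on the vertices $1,\dots,N$ and a bound $K$. Below, an *observed child* of $H$ with term $\beta(h)$ is a variable with sole parent $H$, table $f(0\mid h)=\beta(h)$ and $f(1\mid h)=0$, and value 0 in $z$.

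List the variables in stages $v=N,N-1,\dots,1$, followed by a final stage. Stage $v$ consists of the following, in order:

1. a root $H_v$, with term $\omega^{v+1}(1-h_v)$;
2. for each edge $e$ whose larger end is $v$, a root $E_e$ with bit $x_e$ and term $\omega^v(1-x_e)$;
3. for each edge $e$ whose smaller end is $v$, an observed child of $E_e$, with term $\omega^vx_e$;
4. an observed child of $H_v$, with term $\omega^{v+1}h_v$.

The bit $x_e$ charges the edge $e$ to one of its two ends. If $n_v$ edges are charged to $v$, stage $v$ sums to $\omega^{v+1}+\omega^v n_v(1-h_v)$.

The final stage consists of the following, in order:

1. a root $H_0$, with term $\omega(1-h_0)$;
2. for each $v\ge1$, an observed child of $H_v$, with term $h_v$;
3. the isolated variable $A$, with term $a$;
4. an observed child of $H_0$, with term $(\omega+K+1)h_0$.

This stage sums to $\omega+\sum_{v\ge1}h_v+a$ if $h_0=0$, and to $\omega+K+1$ if $h_0=1$.

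In the total, the coefficient of $\omega^v$ is $1+n_v(1-h_v)$ for $1\le v\le N$. A minimizing assignment therefore charges every edge to a vertex with $h_v=1$. This is possible exactly when those vertices form a cover. If $\mu$ is the least size of a cover, then

$$\kappa(a,z)=\omega^{N+1}+\omega^N+\cdots+\omega+\min\{\mu+a,\ K+1\}.$$

Hence $\kappa(A=1\mid z)>0$ iff $\mu\le K$. All ranks are below $\omega^{N+2}$, and the diagram has the stated form. ■

## COMPARISONS

The closest earlier results are Spohn's laws for OCFs [2] and Hunter's theorem [1]. The later studies of this independence relation by Spohn [10] and Studený [11] concern finite ranks. I know of no earlier criterion for what a causal list entails with transfinite ranks.

Halpern [12] proves d-separation sound for a broad class of algebraic plausibility measures, but builds symmetry into the definition of independence. For OCFs, that requirement would remove the freedom to choose local tables separately. Two binary variables whose nonzero ranks are 1 and $\omega$ cannot be independent in both directions, since $1+\omega\ne\omega+1$.

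Asymmetric graphoid axioms have been studied for epistemic irrelevance by Cozman and Walley [5] and for local independence by Didelez [6]. Asymmetric separation criteria are also known. They include Vantaggi's L-separation [13] and the AD-separation of De Bock and de Cooman, described in [14]. The latter starts from irrelevance assessments about all nondescendants of each node, whereas a causal list speaks only of predecessors in one ordering. Lauritzen and Zwiernik [15] study a noncommutative construction for density operators, and derive a Markov property from its invariance under changes of ordering. No such invariance is assumed here.

The hierarchy of Theorem 2 has a different source from these criteria, namely absorption. A sum of ordinals forgets the smaller terms that precede a larger one. The proof of Lemma 3 shows why this occurs in steps of two. Removing one power of $\omega$ uses up one layer of blocks that may contain terms of that size, and a second layer whose terms those may absorb.

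## CONCLUSIONS

The restriction to finite ranks is essential to the agreement between Spohnian independence and d-separation. With ranks below $\omega^k$, a d-separation is guaranteed exactly when its depth is at least $2k-2$. With unrestricted ranks it is guaranteed exactly when there is a cut, and the semigraphoid axioms without symmetry then derive it.

Both criteria can be checked in polynomial time from the diagram and its ordering. Computing the beliefs themselves in a singly connected diagram remains polynomial for a fixed number of powers of $\omega$, but is NP-hard when that number may grow.

Hunter's theorem axiomatizes the consequences of a causal list for $k=1$, and Theorem 3 does so for unrestricted ranks. I leave open whether the consequences for a fixed $k\ge2$ can be axiomatized by finitely many rules.
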